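\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lag}{\operatorname{Lag}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\begin{document}

\title[Optimal stability exponents for Kantorovich potentials]{Optimal stability exponents for Kantorovich potentials\\ on convex bodies and flat manifolds}
\author{Claude}
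\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the optimal H\"older exponent for the dependence of Kantorovich potentials on the target measure, for the quadratic cost in dimension $d\geq2$. The source is either a log-concave density bounded from below on a convex body, with targets in a fixed compact set with non-empty interior, or the volume of a closed flat manifold. For the $L^2$ norm and the distance $W_1$, the optimal exponent is $\frac12+\frac1{2d}$; the exponent known so far was $\frac12$. For $d\geq3$ and all $p,q\in[1,\infty]$, the supremum of the admissible exponents for the $L^q$ norm and the distance $W_p$ is
$$\min\Bigl\{1,\ \frac{2p}{p+2},\ \frac{1+(d-1)/q}{1+(d-1)/p}\Bigr\}.$$
For the uniform measure on a round sphere we obtain the $L^2$--$W_1$ exponent $\frac12+\frac1{2d+2}$, without claiming that it is optimal. The proofs rest on a multiscale decomposition of the solutions of the linearized transport problem, whose pieces are controlled by the Brunn--Minkowski inequality.
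\end{abstract}
\maketitle
\tableofcontents

\section{Introduction and main results}

\subsection{Motivation and setting}

\subsubsection{Kantorovich potentials}
Let $M$ be a complete connected Riemannian manifold of dimension $d\geq2$, with the cost $c(x,y)=\frac12\dist(x,y)^2$. Fix an absolutely continuous probability measure $\rho$ with compact support $\X$, and a compact set $\Y\subset M$. By the theorems of Brenier \cite{brenier} and McCann \cite{mccann}, the optimal transport from $\rho$ to any $\mu\in\Prob(\Y)$ is induced by a map $x\mapsto\exp_x(-\nabla\phi_\mu(x))$, where $\phi_\mu$ has the form
$$
\phi_\mu(x)=\psi^c(x):=\inf_{y\in\operatorname{supp}\mu}\bigl(c(x,y)-\psi(y)\bigr).
$$
For the sources considered in this paper, the condition $\int\phi_\mu\dd\rho=0$ determines $\phi_\mu$ on $\X$, and we call it the \emph{Kantorovich potential}. In $\R^d$, the function $\frac12|x|^2-\phi_\mu$ is Brenier's convex potential.

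\subsubsection{The question of the exponent}
Kitagawa, Letrouit and M\'erigot \cite[Theorem 1.2]{klm} proved that
\begin{equation}\label{e:klm}
\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}\leq CW_1(\mu,\nu)^{1/2}\qquad\text{for all }\mu,\nu\in\Prob(\Y),
\end{equation}
on any manifold, provided that the density of $\rho$ lies between two positive constants on a John domain. They also observed \cite[Remark 3.4]{klm} that for the uniform measure on a Euclidean ball the exponent cannot exceed $\frac12+\frac1d$. Thus $\frac12$ is the best exponent that does not depend on $d$. In a given dimension, this leaves the optimal exponent undetermined even for the ball.

We solve this problem in the first two of the following settings, and we improve \eqref{e:klm} in the third.
\begin{enumerate}
\item[(E)] $M=\R^d$, $\X$ is a convex body, $\rho$ has a log-concave density bounded from below by a positive constant on $\X$, and $\Y$ is a compact set with non-empty interior.
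\item[(F)] $M$ is a closed flat manifold (for instance a flat torus), $\X=\Y=M$, and $\rho$ is the normalized volume.
\item[(S)] $M$ is a round sphere or a Riemannian product of round spheres, $\X=\Y=M$, and $\rho$ is the normalized volume.
\end{enumerate}

\subsection{Main results}
The answer is the midpoint of the interval left open in \cite{klm}.

\begin{theorem}[Main result]\label{t:main}
Let $d\geq2$ and assume {\rm(E)} or {\rm(F)}. There exists $C>0$ such that
\begin{equation}\label{e:main}
\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}\leq CW_1(\mu,\nu)^{\frac12+\frac1{2d}}\qquad\text{for all }\mu,\nu\in\Prob(\Y).
\end{equation}
For every such $\rho$ and $\Y$, the inequality is false with any larger exponent.
\end{theorem}

This is one case of a more general statement. Given $p,q\in[1,\infty]$, we say that $\alpha\geq0$ is \emph{admissible} if there exists $C>0$ such that
\begin{equation}\label{e:pq}
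\|\phi_\mu-\phi_\nu\|_{L^q(\rho)}\leq CW_p(\mu,\nu)^{\alpha}\qquad\text{for all }\mu,\nu\in\Prob(\Y).
\end{equation}
Since $W_p$ is bounded on $\Prob(\Y)$, the admissible exponents form an interval. We denote its supremum by $\alpha_{p,q}$, and we set, with the convention $1/\infty=0$,
$$
\beta_p=\frac{2}{1+2/p},\qquad \kappa_{p,q}=\frac{1+(d-1)/q}{1+(d-1)/p}.
$$

\begin{theorem}[Other norms and distances]\label{t:pq}
Assume {\rm(E)} or {\rm(F)}, and let $p,q\in[1,\infty]$. Then
$$
\alpha_{p,q}=\begin{cases}\min\{1,\beta_p,\kappa_{p,q}\}&\text{if }d\geq3,\\ \min\{1,\kappa_{p,q}\}&\text{if }d=2\text{ and }\max(p,q)\geq2.\end{cases}
$$
The exponent $\alpha_{p,q}$ is itself admissible in each of the following cases:
\begin{enumerate}[\rm(a)]
\item $q\geq2$, $p\neq q$ and $(p,q)\neq(1,\infty)$;
\item $q<2<p$;
\item $d\geq3$, $p<2$, $q<2$ and $\beta_p\neq\kappa_{p,q}$.
\end{enumerate}
\end{theorem}

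Each term of the minimum comes from moving a single atom of a discrete target. The term $1$ corresponds to a Dirac mass. The term $\kappa_{p,q}$ corresponds to an atom that receives its mass from a long thin region, on which the potential gets tilted. The term $\beta_p$ reflects a mechanism that uses three dimensions: a small displacement of a light atom changes the neighbours from which it takes its mass, and this shifts the potential on a set of measure of order one. In particular, when $d\geq3$ and $p<2$, the potentials are not Lipschitz with respect to $W_p$, even in $L^1(\rho)$.

\begin{theorem}[Spheres]\label{t:sphere}
Let $d\geq2$ and assume {\rm(S)}. If $q\in[2,\infty]$, $p\in[1,\infty]$ and $p\neq q$, then \eqref{e:pq} holds with $\alpha=\min\bigl\{1,\frac{1+d/q}{1+d/p}\bigr\}$. In particular,
$$
\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}\leq CW_1(\mu,\nu)^{\frac12+\frac1{2d+2}}.
$$
\end{theorem}

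Some assumption beyond those of \cite{klm} is necessary: in every dimension $d\geq2$, the exponent in \eqref{e:klm} is optimal for the uniform measure on a suitable non-convex Lipschitz domain (Remark \ref{r:nonconvex}).

We do not determine $\alpha_{p,q}$ when $d=2$ and both $p$ and $q$ are less than $2$. We do not decide whether $\alpha_{p,q}$ is admissible outside the cases (a)--(c), and we do not claim that Theorem \ref{t:sphere} is sharp.

\subsection{Related works}
Quantitative stability was first obtained near regular transport maps \cite{gigli}, and then for arbitrary targets in \cite{berman} and \cite{mdc}. Inequality \eqref{e:klm} is due to Delalande and M\'erigot \cite{dm} for convex subsets of $\R^d$. It was extended to John domains in \cite{lm} and to manifolds in \cite{klm}; see \cite{hz1,hz2} for metric measure spaces. The optimality statements for potentials in these papers concern either densities that are not bounded above and below \cite{lm}, or exponents required to be independent of the dimension \cite{klm,hz2}. Counterexamples for transport maps are given in \cite{letrouit}.

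The closest earlier results are the recent Lipschitz bounds for $p=q=2$. They appear in \cite{openai} for the uniform measure on a convex body, and in \cite{lmanole,ruan} for uniformly log-concave sources; see also \cite{ww}. Setting (E) is covered by \cite[Theorem 1.4]{lmanole}, which therefore shows that the exponent $1$ is admissible there when $p=2\geq q$. For $p<2=q$, these bounds give the exponent $p/2$, whereas the optimal value is $\frac p2\cdot\frac{d+1}{d+p-1}$. Our proofs do not use them. For the related Minkowski problem, stability estimates with dimension-dependent exponents can be found in \cite{hs,bmr}.

Several of our tools are classical. The log-concavity of the masses of Laguerre cells is a consequence of the Brunn--Minkowski inequality, used for instance in \cite{bcmo}. Semi-discrete computations and displacement concavity are also the basis of \cite{openai}. The differential calculus of Laguerre cells is developed in \cite{kmt}. The convexity property of the cost that we use is that of \cite{km,fkm}. Finally, the volume estimate in Proposition \ref{p:pieces} is modelled on Aleksandrov's maximum principle \cite{gutierrez}, and the decomposition \eqref{e:decomp} plays the role of a Lipschitz truncation \cite{af}.

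\subsection{Proof strategy and organization of the paper}
We reduce to discrete targets and interpolate linearly between them. By duality, we then have to estimate $\sca{\nu-\mu}{w}$, where $w$ solves the linearized problem at a dual potential $\psi$. To do so we follow the ray $\psi+\eps w$ and take $c$-concave envelopes. This writes $w$ as a Lipschitz function plus a sum, over dyadic $\eps$, of multiples of second differences $v_\eps\geq0$.

The mass of each cell is log-concave along the ray, while the total mass is constant. For data bounded in $L^2$, this has two consequences. First, $v_\eps$ vanishes outside a set of target mass $O(\eps^2)$. Second, its power $v_\eps^d$ has Lipschitz constant $O(\eps^2)$. Summing over $\eps$ gives \eqref{e:main}.

Section \ref{s:cells} establishes the decomposition and these two properties. Section \ref{s:stab} deduces the stability estimates. Section \ref{s:sharp} contains the examples.

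\subsection{Notation}
The letter $C$ denotes positive constants that may change from line to line. They depend only on $M$, $\rho$, $\Y$, $p$ and $q$, and never on the targets or on their number of atoms. We write $\sca{\mu}{f}=\int f\dd\mu$, and $q'$ is the exponent conjugate to $q$. In Sections \ref{s:cells} and \ref{s:stab}, in setting (E), we enlarge $\Y$ so that it is a closed ball.

\section{Concavity properties of Laguerre cells}\label{s:cells}

Unless otherwise stated, this section applies to all three settings.

\subsection{Exponential charts}
For $y\in\Y$, let
$$
\Omega_y=\{\xi\in T_yM\mid \exp_y\xi\in\X,\ \dist(y,\exp_y\xi)=|\xi|\}.
$$
This set is compact, its diameter is at most $C$, and $\exp_y(\Omega_y)=\X$.

\begin{lemma}\label{l:charts}
The following properties hold for every $y\in\Y$.
\begin{enumerate}[\rm(i)]
\item The set $\Omega_y$ is convex, and $\rho=(\exp_y)_\#\rho_y$ for a probability measure $\rho_y$ on $\Omega_y$ with a log-concave density.
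\item For every $z\in\Y$, the function $\xi\mapsto c(\exp_y\xi,y)-c(\exp_y\xi,z)$ is convex on $\Omega_y$.
\item In settings {\rm(E)} and {\rm(F)}, the density of $\rho_y$ is at least $1/C$, and $\Omega_y$ contains a ball of radius $1/C$.
\end{enumerate}
\end{lemma}

\begin{proof}
In setting (E), we have $\Omega_y=\X-y$, and the function in (ii) is affine.

In setting (F), identify the universal cover with $T_yM$. Then $\Omega_y$ is the Dirichlet fundamental domain of the origin. It is a convex polytope containing the ball of radius $\operatorname{inj}(M)$, and $\rho_y$ is uniform on it. The function in (ii) is the maximum, over the lifts $\tilde z$ of $z$, of the affine functions $\frac12|\xi|^2-\frac12|\xi-\tilde z|^2$.

On the unit sphere of dimension $n\geq2$, the set $\Omega_y$ is the closed ball of radius $\pi$, and the density of $\rho_y$ is proportional to $(\sin|\xi|/|\xi|)^{n-1}$. It is log-concave because $r\mapsto\log(\sin r/r)$ is concave and decreasing on $(0,\pi)$. Property (ii) is a theorem of Kim and McCann \cite{km}: the round sphere has non-negative cross-curvature and satisfies their time-convex sliding mountain property. The convexity extends from the open ball to the closed ball by continuity. Circles are covered by (F), and (i) and (ii) are preserved by dilations and products.
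\end{proof}

By Pr\'ekopa's form of the Brunn--Minkowski inequality \cite{prekopa}, for non-empty compact sets $A,B\subset\Omega_y$ and $s\in(0,1)$,
\begin{equation}\label{e:bm}
\rho_y((1-s)A+sB)\geq\rho_y(A)^{1-s}\rho_y(B)^s.
\end{equation}

\subsection{The masses of the cells and their derivatives}
Fix a set $S=\{y_1,\dots,y_N\}\subset\Y$ of $N\geq2$ distinct points. We identify functions and measures on $S$ with vectors of $\R^N$. For $\psi\in\R^N$, let $\psi^c(x)=\min_i(c(x,y_i)-\psi_i)$, and define the Laguerre cells and their masses by
$$
\Lag_i(\psi)=\{x\in\X\mid c(x,y_i)-\psi_i=\psi^c(x)\},\qquad m_i(\psi)=\rho(\Lag_i(\psi)).
$$
For $i\neq j$, the function $c(\cdot,y_i)-c(\cdot,y_j)$ is smooth with non-zero gradient outside a closed null set, so its level sets are null. Hence the cells partition $\X$ up to a null set, and $m=(m_i)$ is continuous. Moreover, the Kantorovich functional $\psi\mapsto\int\psi^c\dd\rho$ is $C^1$ with gradient $-m$. Up to a constant, $\psi^c$ is the Kantorovich potential of the measure $m(\psi)$.

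For $y\in\Y$ and $\xi\in\Omega_y$, set
$$
F_y(\xi,\psi)=c(\exp_y\xi,y)-\psi^c(\exp_y\xi)=\max_j\bigl(c(\exp_y\xi,y)-c(\exp_y\xi,y_j)+\psi_j\bigr).
$$
This function is $C$-Lipschitz in $\xi$, and it is jointly convex in $(\xi,\psi)$ by Lemma \ref{l:charts}(ii). The $c$-concave envelope of $\psi$ is
$$
\overline\psi(y)=\min_{x\in\X}\bigl(c(x,y)-\psi^c(x)\bigr)=\min_{\xi\in\Omega_y}F_y(\xi,\psi),\qquad y\in\Y.
$$
It is $C$-Lipschitz in $y$ and convex in $\psi$, and
\begin{equation}\label{e:contact}
\overline\psi(y_i)=\psi_i\qquad\text{whenever }\Lag_i(\psi)\neq\emptyset.
\end{equation}
The preimage of $\Lag_i(\psi)$ in $\Omega_{y_i}$ is $K_i(\psi)=\{\xi\mid F_{y_i}(\xi,\psi)\leq\psi_i\}$. Joint convexity gives
\begin{equation}\label{e:incl}
(1-s)K_i(\psi)+sK_i(\psi')\subset K_i((1-s)\psi+s\psi').
\end{equation}
By \eqref{e:bm}, each $m_i$ is therefore log-concave on $\R^N$. Let $U$ be the open convex set on which all the $m_i$ are positive. It is non-empty by Kantorovich duality.

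\begin{lemma}\label{l:c1}
The map $m$ is $C^1$ on $U$. Its differential $Dm$ is symmetric, with kernel the constant vectors. If $\mu,\nu\in\Prob(S)$ charge every point of $S$, there is a $C^1$ path $\psi:[0,1]\to U$ such that $m(\psi(t))=(1-t)\mu+t\nu$.
\end{lemma}

\begin{proof}
On $U$, the function $m_i$ is the exponential of a finite concave function, so it is locally semiconcave. Since $m_i=1-\sum_{j\neq i}m_j$, it is also locally semiconvex, and hence $C^1$. The matrix $Dm$ is symmetric because $m$ is a gradient, and it vanishes on constants.

If $Dm(\psi)w=0$, log-concavity gives $m_i(\psi+sw)\leq m_i(\psi)$ for all $i$ and all $s\in\R$. Both sides sum to one, so equality holds. By \eqref{e:contact}, the oscillation of $\psi+sw$ is then bounded uniformly in $s$, and $w$ is constant.

Thus $m$ is a local diffeomorphism from $U\cap\{\psi_1=0\}$ to the open simplex. It is proper, since its domain is bounded by \eqref{e:contact} and $m$ is continuous on $\R^N$. It is therefore a covering map, and segments can be lifted.
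\end{proof}

For the rest of this section, fix $\psi\in U$ and $w\in\R^N$. Write $m_i=m_i(\psi)$, and for $s\in\R$ set
\begin{equation}\label{e:defs}
\begin{gathered}
a_i=\frac{(Dm(\psi)w)_i}{m_i},\qquad e(s)=\sum_im_i\min\bigl(|sa_i|,|sa_i|^2\bigr),\\
D_s=\{y_i\in S\mid m_i(\psi+sw)=0\}.
\end{gathered}
\end{equation}
Note that $\sum_im_ia_i=0$. We compare two diagrams through the squared Hellinger distance
$$
H(\psi^-,\psi^+)=1-\sum_i\sqrt{m_i(\psi^-)m_i(\psi^+)}=\frac12\sum_i\Bigl(\sqrt{m_i(\psi^-)}-\sqrt{m_i(\psi^+)}\Bigr)^2.
$$

\begin{lemma}\label{l:hell}
If $sa_i\leq1$ for all $i$, then $H(\psi,\psi+sw)\leq2e(s)$ and $\sum_{y_i\in D_s}m_i\leq4e(s)$.
\end{lemma}

\begin{proof}
Let $m_i'=m_i(\psi+sw)$ and $n_i=m_i\exp(sa_i)$. Log-concavity gives $m_i'\leq n_i$. For $x\leq1$, both $\exp(x)-1-x$ and $(\exp(x/2)-1)^2$ are at most $\min(|x|,x^2)$. Therefore
$$
\sum_i\bigl(\sqrt{n_i}-\sqrt{m_i'}\bigr)^2\leq\sum_i(n_i-m_i')=\sum_im_i\bigl(\exp(sa_i)-1-sa_i\bigr)\leq e(s),
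$$
and $\sum_i(\sqrt{n_i}-\sqrt{m_i})^2\leq e(s)$. By the triangle inequality, $\sum_i(\sqrt{m_i}-\sqrt{m_i'})^2\leq4e(s)$. Both claims follow.
\end{proof}

\subsection{Second differences of the envelope}
When two diagrams have almost the same masses, the Minkowski averages of their cells fill most of $\X$. The next lemma exhibits convex sets that must fit into the remaining space.

\begin{lemma}\label{l:key}
Let $\psi^-,\psi^+\in\R^N$, $\psi^0=\frac12(\psi^-+\psi^+)$ and $y\in\Y$. The convex set
$$
\Sigma=\Bigl\{\xi\in\Omega_y\ \Big|\ F_y(\xi,\psi^0)<\tfrac12\bigl(\overline{\psi^-}(y)+\overline{\psi^+}(y)\bigr)\Bigr\}
$$
satisfies $\rho_y(\Sigma)\leq H(\psi^-,\psi^+)$.
\end{lemma}

\begin{proof}
For each $i$ with $m_i(\psi^-)m_i(\psi^+)>0$, let
$$
Z_i=\exp_{y_i}\bigl(\tfrac12K_i(\psi^-)+\tfrac12K_i(\psi^+)\bigr).
$$
By \eqref{e:incl} we have $Z_i\subset\Lag_i(\psi^0)$, so these sets overlap only in null sets. By \eqref{e:bm}, their union has measure at least $1-H(\psi^-,\psi^+)$.

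It remains to check that $\exp_y(\Sigma)$ does not meet $Z_i$. Let $x=\exp_{y_i}(\frac12\xi^-+\frac12\xi^+)$ with $\xi^\pm\in K_i(\psi^\pm)$, and let $x^\pm=\exp_{y_i}\xi^\pm$. Lemma \ref{l:charts}(ii), applied in the chart centred at $y_i$, gives
\begin{align*}
c(x,y)-(\psi^0)^c(x)&=c(x,y)-c(x,y_i)+\psi^0_i\geq\frac12\sum_\pm\bigl(c(x^\pm,y)-c(x^\pm,y_i)+\psi^\pm_i\bigr)\\
&=\frac12\sum_\pm\bigl(c(x^\pm,y)-(\psi^\pm)^c(x^\pm)\bigr)\geq\frac12\sum_\pm\overline{\psi^\pm}(y).\qedhere
\end{align*}
\end{proof}

For $s\in\R$ and $\eps>0$, we define two functions on $\Y$:
$$
P_s=\overline{\psi+sw},\qquad v_\eps=\tfrac12(P_0+P_\eps)-P_{\eps/2}.
$$

\begin{proposition}\label{p:pieces}
The function $v_\eps$ is non-negative and $C$-Lipschitz, and it vanishes on $S\setminus D_\eps$. On $S$ we have, with finitely many non-zero terms,
\begin{equation}\label{e:decomp}
w=P_1-P_0-\sum_{\eps\in\{1,1/2,1/4,\dots\}}\frac2\eps\,v_\eps.
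\end{equation}
Moreover, the following estimates hold.
\begin{enumerate}[\rm(i)]
\item Assume {\rm(E)} or {\rm(F)}. Let $\tau\geq\eps/2$ and $\psi^\pm=\psi+(\frac\eps2\pm\tau)w$. If $H(\psi^-,\psi^+)<1$, then
$$
|v_\eps(y)-v_\eps(y')|^d\leq C\Bigl(\frac\eps\tau\Bigr)^{d-1}H(\psi^-,\psi^+)\dist(y,y')\qquad\text{for all }y,y'\in\Y.
$$
\item Assume {\rm(S)}. Then $v_\eps^d\leq CH(\psi,\psi+\eps w)$ on $\Y$.
\end{enumerate}
\end{proposition}

When $\tau=\eps/2$ we have $\psi^-=\psi\in U$, so the condition $H(\psi^-,\psi^+)<1$ holds automatically.

\begin{proof}
Each $P_s$ is $C$-Lipschitz and $s\mapsto P_s(y)$ is convex, which gives the first two properties. If $y_i\notin D_\eps$, log-concavity shows that the $i$-th cell has positive mass for all $s\in[0,\eps]$. Then $P_s(y_i)=\psi_i+sw_i$ on this interval by \eqref{e:contact}, and $v_\eps(y_i)=0$.

The difference quotients $f_\eps=(P_\eps-P_0)/\eps$ satisfy $f_\eps-f_{\eps/2}=2v_\eps/\eps$. For small $\eps$ the set $D_\eps$ is empty, so $f_\eps=w$ on $S$. This proves \eqref{e:decomp}.

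\smallskip
\emph{Proof of} (i). Let $\psi^0=\psi+\frac\eps2w$ and $V=\frac12(P_{\eps/2-\tau}+P_{\eps/2+\tau})-P_{\eps/2}$. As a function of $\tau$, the quantity $V(y)$ is convex, vanishes at $0$, and equals $v_\eps(y)$ at $\eps/2$. Hence
\begin{equation}\label{e:Vv}
V\geq\frac{2\tau}\eps v_\eps\geq v_\eps.
\end{equation}
Since $H(\psi^-,\psi^+)<1$, some cell has positive mass for both $\psi^-$ and $\psi^+$. The function $V$ vanishes at the corresponding point of $S$ and is $C$-Lipschitz, so $V\leq C$.

Let $y$ be an interior point of $\Y$ where $v_\eps(y)>0$ and where $P_0$, $P_{\eps/2}$, $P_\eps$ are differentiable. For $s\in\{0,\eps/2,\eps\}$, let $\xi_s$ minimize $F_y(\cdot,\psi+sw)$. In flat coordinates near $y$,
$$
P_s(y')\leq P_s(y)+\tfrac12|y+\xi_s-y'|^2-\tfrac12|\xi_s|^2.
$$
Thus $\nabla P_s(y)=-\xi_s$, and
$$
\nabla v_\eps(y)=\xi_{\eps/2}-\xi',\qquad\text{where }\xi'=\tfrac12(\xi_0+\xi_\eps).
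$$

The set of Lemma \ref{l:key} is $\Sigma=\{F_y(\cdot,\psi^0)<P_{\eps/2}(y)+V(y)\}$. We have $F_y(\xi_{\eps/2},\psi^0)=P_{\eps/2}(y)$, the function $F_y$ is Lipschitz, and $V\leq C$. Hence $\Sigma$ contains the image of $\Omega_y$ under a homothety with centre $\xi_{\eps/2}$ and ratio $V(y)/C\leq1$. By Lemma \ref{l:charts}(iii), it contains a ball $B$ of radius $V(y)/C$. On the other hand, joint convexity and \eqref{e:Vv} give
$$
F_y(\xi',\psi^0)\leq\tfrac12\bigl(P_0(y)+P_\eps(y)\bigr)\leq P_{\eps/2}(y)+V(y),
$$
so $\xi'$ lies in the closure of $\Sigma$.

One of the points $\xi_{\eps/2}$, $\xi'$ is at distance at least $\frac12|\nabla v_\eps(y)|$ from the centre of $B$. The closure of $\Sigma$ contains the right circular cone with this apex and with an equatorial disc of $B$ as its base. Lemmas \ref{l:charts}(iii) and \ref{l:key} now yield
$$
V(y)^{d-1}|\nabla v_\eps(y)|\leq C\rho_y(\Sigma)\leq CH(\psi^-,\psi^+).
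$$
By \eqref{e:Vv}, the gradient of the Lipschitz function $v_\eps^d$ is bounded almost everywhere by $C(\eps/\tau)^{d-1}H(\psi^-,\psi^+)$. This bounds its Lipschitz constant, because $\Y$ is a ball or a closed manifold. We conclude with the inequality $|a-b|^d\leq|a^d-b^d|$ for $a,b\geq0$.

\smallskip
\emph{Proof of} (ii). Take $\tau=\eps/2$, so that $V=v_\eps\leq C$ as above. The function $c(\cdot,y)-(\psi^0)^c$ is $C$-Lipschitz on $M$, with minimum $P_{\eps/2}(y)$. Hence $\Sigma$ contains the preimage in $\Omega_y$ of a ball of $M$ of radius $v_\eps(y)/C$. This gives $\rho_y(\Sigma)\geq v_\eps(y)^d/C$, and Lemma \ref{l:key} applies.
\end{proof}

\section{Stability of Kantorovich potentials}\label{s:stab}

In this section we prove the estimates of Theorems \ref{t:main}, \ref{t:pq} and \ref{t:sphere}. We write
$$
u=\phi_\nu-\phi_\mu,\qquad W=W_p(\mu,\nu),
$$
and we assume $W>0$. Until Section \ref{s:end}, the exponent $p$ is finite. We define $\theta>0$ by
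\begin{equation}\label{e:theta}
W=\theta^{1+(d-1)/p},\qquad\text{so that}\qquad W^{\kappa_{p,q}}=\theta^{1+(d-1)/q}.
\end{equation}

\subsection{Reduction to the linearized problem}
We may assume that $\mu$ and $\nu$ have the same finite support $S$. Indeed, project both measures onto a finite $\frac1k$-net of $\Y$, and mix each projection with the uniform measure on the net, with weight $\frac1k$. The resulting measures converge weakly to $\mu$ and $\nu$, and their distance in $W_p$ is at most $W+\frac2k$. Their potentials are uniformly Lipschitz and converge in $L^2(\rho)$ by \eqref{e:klm}, so they converge uniformly on $\X$.

Let $\mu_t=(1-t)\mu+t\nu$, and let $\psi(t)$ be the path given by Lemma \ref{l:c1}. Fix a function $G\geq0$ with $\int G\dd\rho\leq1$, and set $g=G-\int G\dd\rho$. The range of $Dm$ is the space of vectors with zero sum. For each $t$ we can therefore choose $w_t\in\R^N$ such that
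$$
\bigl(Dm(\psi(t))w_t\bigr)_i=-\int_{\Lag_i(\psi(t))}g\dd\rho.
$$
We apply Section \ref{s:cells} to the pair $(\psi(t),w_t)$, and we omit $t$ from the notation $a_i$, $e$, $D_\eps$, $v_\eps$. The number $a_i$ is the mean of $-g$ on the $i$-th cell. Since $G\geq0$, and by Jensen's inequality,
\begin{equation}\label{e:a}
a_i\leq1,\qquad\|a\|_{L^r(\mu_t)}\leq\|g\|_{L^r(\rho)}\quad\text{for }r\in[1,\infty].
\end{equation}
In particular, Lemma \ref{l:hell} applies to every $s\in[0,1]$.

For each $t$, we have $\partial_t\psi(t)^c=-\dot\psi_i(t)$ almost everywhere on the $i$-th cell. Since $u$ has zero mean and $Dm$ is symmetric, Fubini's theorem gives
\begin{equation}\label{e:dual}
\int Gu\dd\rho=\int gu\dd\rho=\int_0^1\dot\psi(t)\cdot Dm(\psi(t))w_t\dd t=\int_0^1\sca{\nu-\mu}{w_t}\dd t.
\end{equation}
By \eqref{e:decomp}, and since $P_1-P_0$ is $C$-Lipschitz,
\begin{equation}\label{e:sum}
|\sca{\nu-\mu}{w_t}|\leq CW+2\sum_{\eps\in\{1,1/2,1/4,\dots\}}T_\eps,\qquad T_\eps:=\frac1\eps|\sca{\nu-\mu}{v_\eps}|.
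\end{equation}
We set $\hat t=\min(t,1-t)$.

\begin{lemma}\label{l:scale}
Let $t\in(0,1)$, $\eps\leq1$ and $\eta>0$, with $e(\eps)\leq4\eta$. Suppose that $|v_\eps(y)-v_\eps(y')|\leq L\dist(y,y')^b$ for all $y\neq y'$, for some $L\geq0$ and $b\in[0,1]$. Then
$$
T_\eps\leq C\,\hat t^{\,b/p-1}\,\frac\eta\eps\,L\,\delta^b,\qquad\text{where }\delta=W\eta^{-1/p}.
$$
\end{lemma}

\begin{proof}
Let $\gamma$ be an optimal coupling for $W_p(\mu,\nu)$. The function $v_\eps(y')-v_\eps(y)$ vanishes on $S\times S$ outside the set $E=(D_\eps\times S)\cup(S\times D_\eps)$. By Lemma \ref{l:hell},
$$
\gamma(E)\leq\mu(D_\eps)+\nu(D_\eps)\leq\mu_t(D_\eps)/\hat t\leq16\eta/\hat t.
$$
H\"older's inequality gives $\eps T_\eps\leq LW^b\gamma(E)^{1-b/p}$, which proves the claim.
\end{proof}

In settings (E) and (F), we use the lemma with $b=1$ and with $b=1/d$. If $e(\eps)\leq4\eta$ and $|v_\eps(y)-v_\eps(y')|^d\leq C\Lambda\dist(y,y')$, we obtain
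\begin{equation}\label{e:scale}
T_\eps\leq C\omega(t)\,\frac\eta\eps\min\bigl\{\delta,(\Lambda\delta)^{1/d}\bigr\},\qquad\omega(t):=\hat t^{\,\frac1{pd}-1}.
\end{equation}
The weight $\omega$ is integrable on $(0,1)$. The bound given by the first term of the minimum does not involve $\Lambda$, and it also holds in setting (S).

We will sum these bounds with the following consequence of geometric summation. For positive $A$, $B$, $k$, $l$, and with a constant depending on $k$ and $l$,
\begin{equation}\label{e:geom}
\sum_{\eps\in2^{\mathbb Z}}\min\{A\eps^{-k},B\eps^l\}\leq CA^{\frac l{k+l}}B^{\frac k{k+l}}.
\end{equation}
Up to the constant, the right-hand side is the common value of the two terms at the point where they are equal.

\subsection{The case $q\geq2$}

\begin{proposition}\label{p:large}
Let $2\leq q\leq\infty$.
\begin{enumerate}[\rm(i)]
\item If $p>q$, then $\|u\|_{L^q(\rho)}\leq CW$ in all three settings.
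\item If $p<q$ and $(p,q)\neq(1,\infty)$, then $\|u\|_{L^q(\rho)}\leq CW^{\kappa_{p,q}}$ in settings {\rm(E)} and {\rm(F)}.
\item If $p<q$, then $\|u\|_{L^q(\rho)}\leq CW^{\frac{1+d/q}{1+d/p}}$ in setting {\rm(S)}.
\end{enumerate}
\end{proposition}

\begin{proof}
Exchanging $\mu$ and $\nu$ changes the sign of $u$. It is therefore enough to bound $\int Gu\dd\rho$ from above when $G\geq0$ and $\|G\|_{L^{q'}(\rho)}\leq1$. The term $CW$ in \eqref{e:sum} is harmless, because $W\leq C$ and all the exponents in the statement are at most one.

Since $1\leq q'\leq2$, we have $\min(|x|,x^2)\leq|x|^{q'}$. By \eqref{e:a}, it follows that $e(\eps)\leq4\eta$ with
$$
\eta=\eps^{q'},\qquad\frac\eta\eps=\eta^{1/q}.
$$

(i) The first bound in \eqref{e:scale} is $T_\eps\leq C\omega(t)W\eta^{1/q-1/p}$. For $p>q$, this is summable over dyadic $\eps\leq1$. We conclude by \eqref{e:sum} and \eqref{e:dual}.

(ii) Proposition \ref{p:pieces}(i) with $\tau=\eps/2$, combined with Lemma \ref{l:hell}, allows us to take $\Lambda=\eta$ in \eqref{e:scale}. Thus
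$$
T_\eps\leq C\omega(t)\min\Bigl\{W\eta^{\frac1q-\frac1p},\ W^{\frac1d}\eta^{\frac1q+\frac1d(1-\frac1p)}\Bigr\}.
$$
The first power of $\eta$ is negative because $p<q$. The second is positive because $(p,q)\neq(1,\infty)$. The two terms coincide at $\eta=\theta^{d-1}$, where $\delta=\theta$, and their common value is $\theta^{1+(d-1)/q}=W^{\kappa_{p,q}}$. We apply \eqref{e:geom} and integrate in $t$.

(iii) By Proposition \ref{p:pieces}(ii) and Lemma \ref{l:hell}, we have $0\leq v_\eps\leq C\eta^{1/d}$. Lemma \ref{l:scale}, with $b=1$ and with $b=0$, gives
$$
T_\eps\leq C\,\hat t^{-1}\min\Bigl\{\hat t^{\frac1p}W\eta^{\frac1q-\frac1p},\ \eta^{\frac1q+\frac1d}\Bigr\}.
$$
By \eqref{e:geom}, the sum is at most $C\hat t^{\,\alpha/p-1}W^\alpha$ with $\alpha=\frac{1+d/q}{1+d/p}$. This is integrable in $t$.
\end{proof}

The case $(p,q)=(1,2)$ of (ii) is \eqref{e:main}.

\subsection{The case $q<2$}
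In this subsection we assume (E) or (F), $d\geq3$ and $p<2$. Let $q_*$ be the solution of $\kappa_{p,q_*}=\beta_p$, that is,
$$
q_*=\frac{(d-1)(p+2)}{p+2d-4}.
$$
We have $p<q_*\leq2$. Indeed, these two inequalities are respectively equivalent to $(2-p)(p+d-1)>0$ and $(d-3)(2-p)\geq0$. We prove a weak-type estimate at this exponent. The proof uses Proposition \ref{p:pieces}(i) with $\tau$ much larger than $\eps$, and hence the ray $\psi+sw$ for negative $s$ as well.

\begin{proposition}\label{p:weak}
For every $s>0$, we have $\rho(\{|u|>s\})\leq C\theta^{d-1}(\theta/s)^{q_*}$.
\end{proposition}

\begin{proof}
It suffices to prove that every Borel set $A$ with $\lambda:=\rho(A)>0$ satisfies
\begin{equation}\label{e:avg}
\frac1\lambda\int_Au\dd\rho\leq C\theta\Bigl(\frac{\theta^{d-1}}\lambda\Bigr)^{1/q_*}.
\end{equation}
Indeed, one then takes $A=\{u>s\}$ and exchanges $\mu$ and $\nu$.

Suppose first that $\lambda\leq\theta^{d-1}$. By the Cauchy--Schwarz inequality and Proposition \ref{p:large}(ii) with $q=2$, the left-hand side of \eqref{e:avg} is at most $C\theta(\theta^{d-1}/\lambda)^{1/2}$. This is enough, because $q_*\leq2$.

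Suppose now that $\lambda>\theta^{d-1}$, and take $G=\mathbf 1_A/\lambda$. By \eqref{e:a}, for all $s\in\R$,
\begin{equation}\label{e:eA}
|a_i|\leq\frac1\lambda,\qquad e(s)\leq\min\Bigl(2|s|,\frac{s^2}\lambda\Bigr).
\end{equation}

\emph{Scales $\eps>\lambda/4$.} We take $\eta=\eps$ in the first bound of \eqref{e:scale}, which gives $T_\eps\leq C\omega(t)W\eps^{-1/p}$. The sum of these terms and of the term $CW$ in \eqref{e:sum} is at most
$$
C\omega(t)W\lambda^{-1/p}=C\omega(t)\,\theta\Bigl(\frac{\theta^{d-1}}\lambda\Bigr)^{1/p}\leq C\omega(t)\,\theta\Bigl(\frac{\theta^{d-1}}\lambda\Bigr)^{1/q_*},
$$
where we used $p<q_*$.

\emph{Scales $\eps\leq\lambda/4$.} Write $\eps=\sigma\lambda$ and $\lambda=r^{d-1}$. By \eqref{e:eA} we may take $\eta=\sigma^2\lambda$, so that $\eta/\eps=\sigma$.

Choose $\tau=\lambda/8$. The two times $\eps/2\pm\tau$ have modulus at most $\lambda/4$. By \eqref{e:eA}, Lemma \ref{l:hell} applies to both of them, and it gives $H(\psi(t),\psi^\pm)\leq\lambda/8$. The triangle inequality for $\sqrt H$ yields $H(\psi^-,\psi^+)\leq\lambda/2<1$. By Proposition \ref{p:pieces}(i), we may therefore take $\Lambda=\sigma^{d-1}\lambda=(\sigma r)^{d-1}$ in \eqref{e:scale}:
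$$
T_\eps\leq C\omega(t)\min\bigl\{\sigma\delta,\ \sigma(\sigma r)^{1-1/d}\delta^{1/d}\bigr\},\qquad\delta=W(\sigma^2\lambda)^{-1/p}.
$$
The powers of $\sigma$ in the two terms are $1-\frac2p<0$ and $2-\frac1d-\frac2{pd}>0$. The terms coincide when $\delta=\sigma r$, that is, when $\sigma^{1+2/p}=(\theta/r)^{1+(d-1)/p}$. Their common value is then
$$
\sigma^2r=r\Bigl(\frac\theta r\Bigr)^{\beta_p(1+(d-1)/p)}=r\Bigl(\frac\theta r\Bigr)^{1+(d-1)/q_*}=\theta\Bigl(\frac{\theta^{d-1}}\lambda\Bigr)^{1/q_*}.
$$
Now \eqref{e:avg} follows from \eqref{e:geom}, \eqref{e:sum} and \eqref{e:dual}.
\end{proof}

Proposition \ref{p:weak} states that the weak $L^{q_*}$ quasi-norm of $u$ is at most $C\theta^{1+(d-1)/q_*}=CW^{\beta_p}$. Since $\rho$ is a probability measure, we deduce
\begin{equation}\label{e:below}
\|u\|_{L^q(\rho)}\leq CW^{\beta_p}\qquad\text{for }1\leq q<q_*.
\end{equation}
For $q_*<q<2$, we use Proposition \ref{p:weak} below the level $\theta$ and Proposition \ref{p:large}(ii) above it:
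$$
\int|u|^q\dd\rho\leq q\int_0^\theta s^{q-1}\rho(\{|u|>s\})\dd s+\theta^{q-2}\int u^2\dd\rho\leq C\theta^{q+d-1}.
$$
By \eqref{e:theta}, this means that
\begin{equation}\label{e:above}
\|u\|_{L^q(\rho)}\leq CW^{\kappa_{p,q}}\qquad\text{for }q_*<q<2.
\end{equation}

\subsection{End of the proof of the stability estimates}\label{s:end}
An exponent that is admissible for $(p,q)$ remains admissible when $p$ increases or $q$ decreases. In particular, Proposition \ref{p:large}(i) extends to $p=\infty>q$ and to $q<2<p$. This completes the proof of Theorem \ref{t:sphere}. It also shows that the minimum in Theorem \ref{t:pq} is admissible in cases (a) and (b). Case (c) follows from \eqref{e:below} and \eqref{e:above}.

For the other pairs $(p,q)$ covered by Theorem \ref{t:pq}, every exponent smaller than the minimum is admissible:
\begin{itemize}
\item If $2\leq p=q<\infty$, or if $d\geq3$, $p<2$ and $q=q_*$, increase $q$ slightly.
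\item If $q<2=p$, use a value of $q$ slightly larger than $2$.
\item If $p=q=\infty$, use a large finite $p$.
\item If $(p,q)=(1,\infty)$, note that $u$ is $C$-Lipschitz with zero mean, and that balls of radius $r\leq1$ centred in $\X$ have measure at least $r^d/C$. Hence $\|u\|_{L^\infty(\rho)}^{1+d/k}\leq C_k\|u\|_{L^k(\rho)}$ for finite $k\geq2$. The exponent $\kappa_{1,k}/(1+d/k)$ is therefore admissible, and it tends to $1/d=\kappa_{1,\infty}$ as $k\to\infty$.
\end{itemize}

\section{Sharpness of the exponents}\label{s:sharp}

To finish the proofs of Theorems \ref{t:main} and \ref{t:pq}, we show the following.

\begin{proposition}\label{p:sharp}
Assume {\rm(E)} or {\rm(F)}, and let $p,q\in[1,\infty]$. Then $\alpha_{p,q}\leq\min\{1,\kappa_{p,q}\}$. If $d\geq3$, then also $\alpha_{p,q}\leq\beta_p$.
\end{proposition}

\subsection{Local coordinates}
A dilation of the metric does not change the admissible exponents. Neither does a translation of $\Y$ in setting (E), since it adds the same affine function to all the potentials. We may thus assume that $\X\cap\Y$ contains an isometric copy of the cube $Q=[-4,4]^d$. The density of $\rho$ is bounded above, because integrable log-concave functions are bounded. We denote by $e_1,\dots,e_d$ the canonical basis.

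A finite family of affine functions $\ell_j(x)=x\cdot y_j+b_j$, with distinct slopes $y_j\in Q$, defines weights $\psi_j=b_j+\frac12|y_j|^2$. It therefore defines a Laguerre diagram and a target $m(\psi)$. On $Q$ we have
$$
\psi^c(x)=\tfrac12|x|^2-\max_j\ell_j(x).
$$
Conversely, the Kantorovich potential of any target with finite support in $Q$ is of this form. We need two observations.
\begin{enumerate}
\item[(O1)] If the polyhedron $\{x\in\R^d\mid\ell_j(x)=\max_l\ell_l(x)\}$ is contained in $Q$, it is the whole cell of $y_j$.
\item[(O2)] If $|y_j-y_l|\geq\frac12$, the set where $c(\cdot,y_j)-c(\cdot,y_l)$ belongs to a given interval of length $b$ has $\rho$-measure at most $Cb$.
\end{enumerate}
Both are clear in setting (E). In setting (F), we work in the universal cover $\R^d\supset Q$. For (O1), take a point of the cell and its lift closest to $y_j$; this lift belongs to the polyhedron. For (O2), note that on a fundamental domain the function in question agrees at each point with one of at most $C$ affine functions, all with gradient of norm at least $\frac12$.

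For $y,y'\in Q$, the function $\phi_{\delta_y}-\phi_{\delta_{y'}}$ is affine on $Q$, with gradient of norm $|y-y'|=W_p(\delta_y,\delta_{y'})$. This proves $\alpha_{p,q}\leq1$. In the rest of the section, $\theta>0$ denotes a small parameter.

\subsection{Tilting a thin cell}
This example is in the spirit of the three-atom example of \cite{openai}, with a cell that is thin in $d-1$ directions. Let $\mu$ be the target associated with
$$
\max\{\theta,\ |x_1|,\dots,|x_{d-1}|,\ |x_d|-1\}.
$$
Its atoms are $0$ and the points $\pm e_k$. By (O1), the cell of $0$ is $[-\theta,\theta]^{d-1}\times[-1-\theta,1+\theta]$. Let $\nu$ be obtained by moving this atom to $\theta e_d$. Then
$$
W_p(\mu,\nu)\leq C\theta^{1+(d-1)/p}.
$$

On $Z=[-\theta,\theta]^{d-1}\times[-1,1]$, the function $\phi_\mu-\phi_\nu$ is a maximum of $2d+1$ affine functions, with slopes $\pm e_k$ and $\theta e_d$. Rescale the first $d-1$ variables so that $Z$ becomes $[-1,1]^d$. Each of these slopes then has norm at least $\theta$. Hence the set $\{|\phi_\mu-\phi_\nu|\leq h\theta\}\cap Z$ becomes a subset of $2d+1$ slabs of width $2h$. For a small $h>0$ depending only on $d$, it occupies at most half of the volume of $Z$. Consequently
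$$
\|\phi_\mu-\phi_\nu\|_{L^q(\rho)}\geq\theta^{1+(d-1)/q}/C.
$$
Letting $\theta\to0$, we obtain $\alpha_{p,q}\leq\kappa_{p,q}$.

\subsection{Crossing a flat tetrahedron}
Let $d\geq3$. We will find $h\in(0,1)$ and, for all small $\theta$, targets $\mu$ and $\nu$ such that
\begin{equation}\label{e:sliver}
W_p(\mu,\nu)\leq C\theta^{1+2/p},\qquad\|\phi_\mu-\phi_\nu\|_{L^1(\rho)}>h^2\theta^2.
\end{equation}
This implies $\alpha_{p,q}\leq\beta_p$ for every $q$. The constants $C$ below do not depend on $h$ or $\theta$.

\smallskip
\emph{Step 1: the two targets.} Start from the $2d$ affine functions
\begin{equation}\label{e:base}
\pm x_1+\theta x_3,\qquad\pm x_2-\theta x_3,\qquad\pm x_k-1\quad(3\leq k\leq d).
\end{equation}
The first four slopes are the vertices of a tetrahedron of height $2\theta$. Let $R\subset\X$ be the union of the cells of $e_1+\theta e_3$ and $-e_1+\theta e_3$ in the diagram defined by \eqref{e:base}.

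Let $\mu$ be the target obtained by adding the function $\theta x_3+h\theta$ to this family. By (O1), the cell of the new atom $\theta e_3$ is
$$
Z=\{|x_1|\leq h\theta,\ \ |x_2|\leq h\theta+2\theta x_3,\ \ |x_k|\leq1+h\theta+\theta x_3\text{ for }k\geq3\}.
$$
Thus $\rho(Z)\leq Ch\theta^2$. The set $Z\cap R$ contains the box
$$
\{|x_1|\leq h\theta,\ \ |x_2|\leq\theta,\ \ \tfrac12\leq x_3\leq1,\ \ |x_k|\leq1\text{ for }k\geq4\}.
$$
Therefore
\begin{equation}\label{e:massmu}
\mu(\{\pm e_1+\theta e_3\})=\rho(R)-\rho(Z\cap R)\leq\rho(R)-h\theta^2/C.
\end{equation}

Let $\nu$ be obtained from $\mu$ by moving the atom $\theta e_3$ to $-\theta e_3$. The first inequality in \eqref{e:sliver} holds. Suppose that the second one fails. The potential $\phi_\nu$ is described by the functions \eqref{e:base} shifted by constants $b_j$, together with a function $-\theta x_3+b_0$. We normalize these constants so that, on $Q$, the maximum for $\nu$ minus the maximum for $\mu$ equals $\phi_\mu-\phi_\nu$. Set $b=\max_{1\leq j\leq2d}|b_j|$.

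\smallskip
\emph{Step 2: the large cells barely move.} In the diagram of $\mu$, the cell of each function in \eqref{e:base} contains a ball $B_j$ of radius $\frac14$ centred at one of the points $\pm3e_k$. At each point of $B_j$, the function $\phi_\mu-\phi_\nu$ equals either $b_j$ or one of $2d$ affine functions with gradient of norm at least $\frac12$.

The set where $|\phi_\mu-\phi_\nu|>\theta$ has volume at most $C\theta$, by Markov's inequality. The same bound holds for the subset of $B_j$ where one of these affine functions has modulus at most $\theta$. For small $\theta$, we thus have $\phi_\mu-\phi_\nu=b_j$ on at least half of $B_j$. It follows that
\begin{equation}\label{e:b}
b\leq Ch^2\theta^2.
\end{equation}

\smallskip
\emph{Step 3: the small cell takes little mass from $R$.} Let $Z'$ be the cell of $-\theta e_3$ in the diagram of $\nu$. If $b_0>b$, it contains the box
$$
\{|x_1|\leq\theta,\ \ |x_2|\leq\min(b_0-b,1),\ \ -1\leq x_3\leq-\tfrac12,\ \ |x_k|\leq1\text{ for }k\geq4\}.
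$$
Since $\rho(Z')=\rho(Z)\leq Ch\theta^2$, we get $b_0\leq b+Ch\theta$ in all cases, for small $\theta$. By \eqref{e:b}, the number $\zeta=b_0+b$ is at most $Ch\theta$. By (O1),
$$
Z'\subset\{|x_1|+2\theta x_3\leq\zeta,\ \ |x_2|\leq\zeta,\ \ |x_k|\leq1+\zeta-\theta x_3\text{ for }k\geq3\}\subset Q.
$$
On $R\cap Q$ we have $|x_1|+2\theta x_3\geq|x_2|\geq0$. So on $Z'\cap R$, for fixed $x_3$, each of $x_1$ and $x_2$ ranges over a set of length at most $2\zeta$. Hence $\rho(Z'\cap R)\leq Ch^2\theta^2$.

\smallskip
\emph{Step 4: conclusion.} Consider a point of $R\setminus Z'$ that does not belong to the cells of $\pm e_1+\theta e_3$ in the diagram of $\nu$. At such a point, two of the functions $c(\cdot,y_j)-\psi_j$ associated with \eqref{e:base} differ by at most $2b$. By (O2), these points form a set of measure at most $Cb$. Therefore
$$
\nu(\{\pm e_1+\theta e_3\})\geq\rho(R)-\rho(Z'\cap R)-Cb\geq\rho(R)-Ch^2\theta^2.
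$$
The measures $\mu$ and $\nu$ give the same mass to these two atoms. Comparing with \eqref{e:massmu}, we obtain $h\leq Ch^2$, which is false for small $h$. This proves \eqref{e:sliver}, and completes the proof of Proposition \ref{p:sharp} and of Theorems \ref{t:main} and \ref{t:pq}.\qed

\begin{remark}[Non-convex domains]\label{r:nonconvex}
Let $\rho$ be uniform on the U-shaped Lipschitz domain
$$
\Bigl(\bigl((-2,2)\times(-1,1)\bigr)\setminus\bigl([-1,1]\times[0,1)\bigr)\Bigr)\times(0,1)^{d-2},
$$
which has volume $6$. For $\theta<\frac1{20}$ and $s\in\{0,\theta\}$, let $\mu_s=(\nabla\Phi_s)_\#\rho$, where
$$
\Phi_s(x)=\max\bigl\{0,\ \ x_2-\tfrac12+\theta(x_1-\tfrac32)+s,\ \ x_2-\tfrac12-\theta(x_1+\tfrac32)-s\bigr\}.
$$
The cells of the atoms $e_2\pm\theta e_1$ lie in different branches of the domain, and their volumes are $\frac12\pm s$. Thus $W_1(\mu_0,\mu_\theta)=\theta^2/3$. On the other hand, $\Phi_\theta-\Phi_0$ vanishes on $\{x_2<0\}$ and equals $\theta$ on $\{x_1>1,\ x_2>\frac34\}$. Hence $\|\phi_{\mu_0}-\phi_{\mu_\theta}\|_{L^1(\rho)}\geq\theta/C$. For this source, and $\Y$ the closed ball of radius $2$ centred at the origin, the exponent $\frac12$ in \eqref{e:klm} cannot be improved in any dimension $d\geq2$.
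\end{remark}

\end{document}
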